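# A randomized subquadratic approximation scheme for the bounded set-up knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bounded Set-up Knapsack Problem (BSKP), a limited number of copies of each of $n$ item types may be packed, and every type that is used adds a set-up weight and a set-up value. McLay and Jacobson gave a fully polynomial-time approximation scheme (FPTAS) for BSKP that runs in $O(n/\varepsilon^2)$ time. This paper gives a randomized FPTAS that runs in time
$$\tilde O\big(n+(n+1/\varepsilon)^{\delta}/\varepsilon^{2-2\delta}\big),\qquad \delta=\frac{2-\rho}{5-2\rho},$$
given an algorithm for $(\min,+)$-convolution with exponent $\rho\in[1,2]$. Here $\tilde O$ hides factors polynomial in $\log n$, $\log(1/\varepsilon)$ and the bit length of the input numbers. Naive convolution gives $\tilde O(n+1/\varepsilon^2)$ time. The known exponent $\rho=1.834$ gives $\tilde O((n+1/\varepsilon)^{1.876})$ time, which is truly subquadratic, though still above the best bound for the 0-1 Knapsack Problem.

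*Keywords:* Knapsack problems; Set-ups; Fully polynomial-time approximation schemes; $(\min,+)$-convolution

## 1. Introduction

An instance of the Bounded Knapsack Problem (BKP) consists of a capacity and $n$ item types, each with a value, a weight and a number of available copies. The task is to pack copies of greatest total value within the capacity. The 0-1 Knapsack Problem (KP) is the case of one copy per type. In the Bounded Set-up Knapsack Problem (BSKP), each type also has a set-up weight and a set-up value, which are counted once if the type is used at all. McLay and Jacobson [16] introduced BSKP and gave a deterministic FPTAS that requires $O(n/\varepsilon^2)$ time and $O(n+1/\varepsilon^3)$ space.

This paper presents a randomized FPTAS for BSKP that removes the product of $n$ and $1/\varepsilon^2$ and also breaks the quadratic bound. Its time and space are
$$\tilde O\big(n+(n+1/\varepsilon)^{0.124}/\varepsilon^{1.752}\big),$$
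where $\tilde O$ hides factors polynomial in $\log n$, $\log(1/\varepsilon)$ and the bit length of the input numbers. This bound is near-linear for $n\ge1/\varepsilon^2$, and it is polynomially below $1/\varepsilon^2$ whenever $n$ is. It relies on a fast algorithm for $(\min,+)$-convolution. Without one, the scheme runs in $\tilde O(n+1/\varepsilon^2)$ time. No earlier scheme for BSKP with either bound appears to be known.

Approximation schemes for KP have improved greatly since [16]. Following work by Chan [6] and others, Chen et al. [7] and Mao [15] reached $\tilde O(n+1/\varepsilon^2)$ time. A scheme that is truly subquadratic in $n+1/\varepsilon$ implies a truly subquadratic algorithm for $(\min,+)$-convolution [10,13], and Alman and Vassilevska Williams [1] recently found the first such algorithm. Chen et al. [8] then showed that a convolution exponent $\rho$ gives an $\tilde O(n+1/\varepsilon^\rho)$-time FPTAS for KP. These results extend to BKP by splitting each type into independent items. That splitting fails for BSKP, because all copies of a type share one set-up.

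BSKP can also be written as a Multiple-Choice Knapsack Problem, with one class per type and one item per multiplicity. Schemes for that problem are given by Lawler [14] and, for the minimization version, by Bringmann et al. [4]. Even after rounding, however, this encoding can have on the order of $n/\varepsilon$ items. Similarly, merging one table per type by fast convolution takes $\tilde O(n/\varepsilon^\rho)$ time. The scheme presented here avoids both costs. It treats the multiplicities of a type as an arithmetic progression, which it searches without listing it. It also uses a rounding argument whose error does not grow with the number of lists being rounded.

Several ingredients have precedents. Approximations whose errors do not accumulate were used for Subset Sum by Kellerer et al. [12] and by Bringmann and Nakos [5]; Lemma 2 plays that role when values and weights differ. The random partitions in Lemma 4 follow the two-level color coding of Bringmann [3], which Cygan et al. [10] applied to KP. Lemma 7 combines the shared line patterns of Brady's fast Radon transform [2], the hull representation of Overmars and van Leeuwen [18], and sampling in the manner of Clarkson and Shor [9]. The counting argument in Lemma 8 is due to Eisenbrand and Shmonin [11].

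The remaining sections are arranged as follows. Section 2 states the problem and the computational model. Section 3 develops five dynamic programming algorithms that operate on lists. Section 4 assembles them into the FPTAS and proves the main theorem. Section 5 treats special cases of BSKP, and Section 6 lists open questions.

## 2. Problem formulation

Item type $i=1,2,\ldots,n$ has a value $v_i$, a set-up value $u_i$ and a set-up weight $s_i$, which are non-negative integers. It also has a weight $w_i$ and a bound $b_i$, which are positive integers. For $k\ge1$ copies, put $V_i(k)=u_i+kv_i$ and $W_i(k)=s_i+kw_i$, and put $V_i(0)=W_i(0)=0$. Given the capacity $c$, BSKP asks for
$$z=\max\Big\{\sum_{i=1}^nV_i(k_i)\ :\ \sum_{i=1}^nW_i(k_i)\le c,\ \ k_i\in\{0,1,\ldots,b_i\}\Big\}.$$
After lowering bounds and deleting useless types, one may assume that $W_i(b_i)\le c$ and $u_i+v_i>0$ for all $i$, and that $b_i=1$ whenever $v_i=0$. The Greedy heuristic of [16, Section 4] computes a value $z^h$ with $z/2\le z^h\le z$ in $O(n)$ time.

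Let $\varepsilon\in(0,1/2]$. Let $\ell$ be the sum of $\lceil\log_2(n/\varepsilon)\rceil$ and the bit length of the largest input integer. The notation $\tilde O$ hides factors polynomial in $\ell$. All numbers below have $O(\ell)$ bits. An event holds *with high probability* if it fails with probability at most $2^{-a\ell}$, where the constant $a$ can be made as large as needed. Union bounds over $2^{O(\ell)}$ such events are taken without comment.

The $(\min,+)$-convolution of arrays $A$ and $A'$ has the entries $\min_{j+j'=k}(A[j]+A'[j'])$. Call $\rho\in[1,2]$ a *convolution exponent* if, for integer arrays of length $m$, it can be computed deterministically in time $m^\rho$ times a polynomial in $\log m$ and the bit length of the entries. Trivially, $\rho=2$ is a convolution exponent. An algorithm of Liu, in the form given by Zhou [20, Section 1.1 and Lemma 3.9], shows that $\rho=1.834$ is one. Throughout,
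$$\beta=2-\rho .$$

Infinite entries are simulated by large integers, and minimizing pairs are obtained by appending the index to each entry of $A$ (see [8, Lemma 2.1]). Arrays of lengths $m\ge m'$ are convolved in $\tilde O(m\,m'^{\,1-\beta})$ time by cutting the longer one into blocks of length $m'$.

## 3. Dynamic programming algorithms

A *point* $x$ has a profit $p(x)\ge0$ and an integer weight $w(x)$, which may be negative in subproblems. Profit is drawn horizontally and weight vertically. A *class* is a finite set of points that contains the origin. A *selection* takes one point from each of some classes and is identified with the sum of those points.

The lists below consist of selections, stored with pointers from which the chosen points can be recovered. Two lists are added only if they come from disjoint sets of classes. In each application there is a power of two $U=2^{O(\ell)}$ such that every selection has $p(x)\le U$, $|w(x)|\le U$ and $Up(x)\in\mathbb Z$.

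Fix a power of two $M$, and call $h=1,2,4,\ldots,M$ the *scales*. The *slopes* at scale $h$ are
$$\Gamma_h=\Big\{\pm2^e\Big(1+\frac j{2h}\Big)\ :\ e,j\in\mathbb Z,\ \ \frac1{2U}\le2^e\le4U^2,\ \ 0\le j<2h\Big\}.$$
There are $\tilde O(h)$ of them, and consecutive slopes of the same sign differ by a factor of at most $1+1/(2h)$. Put $L_\mu(x)=w(x)-\mu p(x)$. Two notions of approximation are used.

- A point $y$ *matches* $x$ within $\sigma$ if $|p(y)-p(x)|\le\sigma$ and $w(y)\le w(x)$.
- A list $Y$ *covers* $x$ with *spread* $\sigma$ if, for every scale $h$ and every $\mu\in\Gamma_h$, some $y\in Y$ satisfies $|p(y)-p(x)|\le\sigma h$ and $L_\mu(y)\le L_\mu(x)$.

A list covers each of its own points with spread zero. If $\mu=\pm1/(2U)$, then $L_\mu(y)\le L_\mu(x)$ gives $w(y)\le w(x)+1/2$, and hence $w(y)\le w(x)$. Therefore, a list that covers $x$ with spread $\sigma$ contains a point that matches $x$ within $\sigma$.

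Errors of separate matches add up. The first two lemmas show that errors of separate covers do not.

**Lemma 1.** *Let finitely many points be given, each on its own non-vertical segment. They can be moved along their segments, keeping the total profit and not increasing the total weight, until all but at most one are endpoints.*

**Proof.** If two points are not endpoints, move them by opposite amounts of profit. The total weight is linear in this amount, so it does not increase in one of the two directions. Move in that direction until an endpoint is reached, and repeat. □

**Lemma 2.** *Let $Y_i$ cover $x_i$ with spread $\sigma\ge1$ for $i=1,2,\ldots,m$, and let $\sum_ip(x_i)\le2M$. Then there are $y_i\in Y_i$ such that $\sum_iy_i$ matches $\sum_ix_i$ within $5\sigma\log_2(2M)$.*

**Proof.** First consider one point $x=x_i$ and one scale $h$. For $\mu\in\Gamma_h$, let $y_\mu\in Y_i$ be the point given by the cover. If some $y_\mu$ has profit $p(x)$, then $w(y_\mu)\le w(x)$, and $x$ is called *exact* at scale $h$.

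Suppose that $x$ is not exact. For the largest slope $\mu\ge4U^2$,
$$\mu\big(p(x)-p(y_\mu)\big)\le w(x)-w(y_\mu)\le2U.$$
Profits are multiples of $1/U$, so $p(y_\mu)>p(x)$. Symmetrically, $p(y_\mu)<p(x)$ for the most negative slope. Hence there are consecutive slopes $\mu<\mu'$ such that $y=y_\mu$ and $y'=y_{\mu'}$ satisfy
$$a=p(x)-p(y)>0,\qquad a'=p(y')-p(x)>0.$$
The cover gives $w(y)\le w(x)-\mu a$ and $w(y')\le w(x)+\mu'a'$. Put $\varphi=\min\{a,a'\}$, so that $\varphi\le\min\{\sigma h,p(x)\}$.

The segment $yy'$ contains a point $\xi$ with
$$w(\xi)\le w(x),\qquad|p(\xi)-p(x)|\le\frac{\varphi}{2h}.\tag{1}$$
To see this, suppose first that $\mu$ and $\mu'$ have opposite signs. Then they are $\mp1/(2U)$, both endpoints have weight at most $w(x)$, and $\xi$ is the point of profit $p(x)$. Otherwise take
$$\xi=\frac{|\mu'|a'\,y+|\mu|a\,y'}{|\mu|a+|\mu'|a'}.$$
The two weight bounds give $w(\xi)\le w(x)$, and
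$$|p(\xi)-p(x)|=\frac{|\mu'-\mu|\,aa'}{|\mu|a+|\mu'|a'}\le\frac1{2h}\cdot\frac{aa'}{a+a'}\le\frac\varphi{2h}.$$
The segment has profit length at most $2\sigma h$. By (1), $\xi$ can move along it by $\varphi/2$ units of profit in either direction.

Now scan $i=1,2,\ldots,m$, starting with $h=1$. If $x_i$ is exact at the current scale, fix $y_i$ to be the corresponding point. Otherwise replace $x_i$ by its point $\xi_i$ and put $i$ in a batch $I_h$. When $h<M$ and $\sum_{i\in I_h}\varphi_i$ reaches $8\sigma h$, close the batch and double $h$.

A batch with $h<M$ has $\sum\varphi_i\le9\sigma h$, and the batch with $h=M$ has $\sum\varphi_i\le2M$. By (1), these replacements do not increase the total weight, and they change the total profit by at most $4.5\sigma\log_2M+1$.

It remains to move the points $\xi_i$ to endpoints. Treat the batches in decreasing order of $h$. Lemma 1 leaves at most one point of $I_h$ inside its segment. If $h>1$, then $I_{h/2}$ is closed and its points have not yet moved, so $\Phi=\sum_{j\in I_{h/2}}\varphi_j\ge4\sigma h$. Move the remaining point of $I_h$ by $d$ units of profit, and move each $\xi_j$ with $j\in I_{h/2}$ by $-d\varphi_j/\Phi$. Since $|d|\le2\sigma h$, each $\xi_j$ moves by at most $\varphi_j/2$ and stays on its segment. The total profit is unchanged and the total weight is linear in $d$. Hence the remaining point can be moved to one of its endpoints without increasing the weight.

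Finally, move the last interior point of $I_1$, if there is one, to its lighter endpoint. This changes the profit by at most $2\sigma$. □

The first algorithm (labeled DP-M) merges two lists. It is fast when the product of the two relevant profits is small.

**Lemma 3.** *Given lists $X,X'$, a number $\sigma=\tilde O(1)$ and a number $\Pi\ge M$, DP-M computes a list of $\tilde O(M)$ points of $X+X'$ in time $\tilde O(|X|+|X'|+M^\beta\Pi^{1-\beta})$. Suppose that $X$ covers $x$ with spread $\sigma_1\le\sigma$, that $X'$ covers $x'$ with spread $\sigma_2\le\sigma$, that $p(x),p(x')\le2M$, and that $p(x)p(x')\le\Pi$. Then the list covers $x+x'$ with spread $\sigma_1+\sigma_2+2$.*

**Proof.** Consider all powers of two $P,P'\in[1,2M]$ with $PP'\le4\Pi$. One such pair satisfies $p(x)\le P$ and $p(x')\le P'$. For each pair, each scale $h$ and each $\mu\in\Gamma_h$, form the array
$$A[k]=\min\{L_\mu(y):y\in X,\ \lfloor p(y)/h\rfloor=k\},\qquad0\le k\le P/h+\sigma,$$
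and the analogous array for $X'$ and $P'$. Clear denominators, convolve the arrays, and output the sum of a minimizing pair for every index with a finite entry.

Let $y$ and $y'$ be the points that the two covers give for $h$ and $\mu$, and let $k$ and $k'$ be their indices. The output for index $k+k'$ has $L_\mu$ at most $L_\mu(y+y')\le L_\mu(x+x')$. Its profit is within $2h$ of $p(y+y')$. This proves the covering claim.

For each $h$, compute the lower convex hull of the points with each index. Every array entry is then found by binary search. The arrays and the output have total size $\tilde O(M)$. If $P\ge P'$, the $\tilde O(h)$ convolutions at scale $h$ take time
$$\tilde O\big(h(P/h+1)(P'/h+1)^{1-\beta}\big)=\tilde O\big(M+P^\beta(PP')^{1-\beta}\big)=\tilde O(M^\beta\Pi^{1-\beta}).\qquad\square$$

The second algorithm (labeled DP-A) assembles a list for many classes from lists for small sets of classes, called *cells*. Its guarantee concerns a fixed *target* $x_1,\ldots,x_n$, with one point from each class and total profit at most $M$. The algorithm does not know the target. Write $x(C)=\sum_{i\in C}x_i$.

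Let $K$ be a power of two. Suppose that at most $K+O(\ell)$ classes are designated *special*, including all classes with $p(x_i)>M/K$. Suppose that $O(\ell)$ of the special classes are designated *exceptional*. These designations are also unknown to the algorithm. Let $r$ be a sufficiently large constant multiple of $\ell$. A cell is *simple* if it has at most one special class and the target points of its non-special classes have total profit at most $rM/K$.

A *cell routine* returns a list of selections from a given cell $C$. For some $\sigma=\tilde O(1)$ and every simple cell $C$, it must satisfy the following with high probability:

- if $C$ has no exceptional class, the list covers $x(C)$ with spread $\sigma$;
- otherwise, the list contains a point that matches $x(C)$ within $\sigma$.

**Lemma 4.** *Let $M$ be at least a sufficiently large power of $\ell$. DP-A calls the cell routine on $\tilde O(K)$ cells of total size $\tilde O(n)$. Its other work is $\tilde O(n+KM+K^\beta M^{2-\beta})$, plus time near-linear in the sizes of the returned lists. It outputs $O(M)$ points, one of which, with high probability, matches $\sum_ix_i$ within $\tilde O(1)$.*

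**Proof.** The algorithm has three steps.

*Step 1.* Assign the classes independently and uniformly to $K$ groups. By the Chernoff bound, with high probability every group has at most $r$ special classes and non-special profit at most $rM/K$. The sum of $p(x_i)p(x_j)$ over pairs $i<j$ in a common group has expectation at most $M^2/(2K)$. With probability at least $0.9$, this sum is at most $5M^2/K$. Assume that these events hold.

*Step 2.* Perform $r$ trials for each group. A trial assigns the classes of the group at random to $r^2$ cells, calls the cell routine on each cell, and merges the lists one after another by DP-M. The list of the group is the union of the results of its trials.

A trial separates the special classes with probability at least $1/2$. With high probability, every group therefore has a trial in which all cells are simple. Fix one such trial per group. In each of its cells that has an exceptional class, replace the target $x(C)$ by the matching point, which its list covers with spread zero. Over all groups, the absolute changes in profit sum to at most $E=O(\ell\sigma)\le M$, and no weight increases.

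Each merge in a fixed trial joins two disjoint parts of one group. The product of their target profits is thus at most $\Pi=5M^2/K+3EM$. With this $\Pi$, Lemma 3 shows that the list of each group covers its modified target with spread $r^2(\sigma+2)$. By Lemma 2, there are points, one in each of the $K$ lists, whose sum matches $\sum_ix_i$ within $\tilde O(1)$. These points become the new targets.

*Step 3.* While $k>1$ lists remain, pair them by a fresh, uniformly random perfect matching. The targets have total profit at most $2M$. The sum, over matched pairs, of the products of their target profits therefore has expectation at most $4M^2/k$. Merge each pair by DP-M with
$$\Pi=M+40M^2\log_2(2K)/k.$$
Except with probability $1/(10\log_2(2K))$, every product is at most $\Pi$. In that case each new list covers the sum of its two targets with spread 2, and Lemma 2 provides new targets in the new lists.

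The total change in profit over all rounds is $\tilde O(1)$. The lower bound on $M$ makes it at most $M$, so the total target profit does stay at most $2M$.

Step 2 and each round of Step 3 perform $\tilde O(k)$ merges with $\Pi=\tilde O(M+M^2/k)$, for some $k\le K$. These take $\tilde O(kM+k^\beta M^{2-\beta})$ time. The three steps succeed with probability at least $1/2$. Repeat them $O(\ell)$ times and pool the results. Keep only the lightest point for each value $\lfloor p\rfloor\le2M$, which adds at most one to the error. □

The third algorithm (labeled DP-C) is the case of DP-A in which the classes are listed explicitly.

**Lemma 5.** *Given classes with $N$ points in total and positive integers $t$ and $M$, DP-C computes a list of $\tilde O(M)$ selections in time $\tilde O(N+tM+t^\beta M^{2-\beta})$. Fix any selection with profit at most $M$ and at most $t$ nonzero points. With high probability, the list contains a point that matches it within $\tilde O(1)$. If $t\ge M$, the time is $\tilde O(N+tM)$.*

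**Proof.** Round $t$ and $M$ up to powers of two, and increase $M$ to a large power of $\ell$ if necessary. Apply Lemma 4 with $K=t$. The special classes are those with a nonzero target point, and none is exceptional. The cell routine returns the origin and all points of all classes in the cell. For a simple cell, this list contains $x(C)$. □

The fourth algorithm (labeled DP-E) computes a list that excludes one class, for every choice of that class at once. It will prevent an item type from being used twice.

**Lemma 6.** *Let $C$ be a set of classes with $O(1)$ points each, in which every nonzero point has profit at least 1. Let $R\ge1$ be a power of two. In time $\tilde O(|C|R+R^2)$, DP-E computes for every $i\in C$ a list $T_i$ of $\tilde O(R)$ selections from $C\setminus\{i\}$. For any fixed $i$ and any fixed selection $x$ from $C\setminus\{i\}$ with $p(x)\le R$, with high probability $T_i$ covers $x$ with spread $\tilde O(1)$.*

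**Proof.** Delete all points of profit greater than $R$. Large and small scales are treated separately.

*Scales $h\ge R$.* Sort the edges of the lower convex hulls of all classes by slope. Following this order from the origin, while skipping the edges of class $i$, traces the lower hull of all selections from $C\setminus\{i\}$. Each vertex of this chain is a selection. Stop when the profit reaches $R$ or the edges run out, and put the vertices in $T_i$.

There are $O(R)$ vertices, because each class has $O(1)$ edges and its first edge has profit length at least 1. Their profits are at most $2R$. The point $x$ lies on or above an edge of the chain. For every $\mu$, one endpoint of that edge has $L_\mu$ at most $L_\mu(x)$. This gives spread 2 at these scales.

*Scales $h<R$.* Fix $h$ and $\mu\in\Gamma_h$. Give each point the new profit $p/h$ and the new weight $L_\mu$, multiplied by a common denominator. It suffices to match $x$ within $\tilde O(1)$ in these coordinates.

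Assign the classes at random to the leaves of a complete binary tree of depth $D=\log_2(8R)$. The selection $x$ has at most $R$ nonzero points. With probability at least $7/8$, none of them belongs to the leaf of class $i$.

Now consider the siblings of the nodes on the path to that leaf. By Markov's inequality, with probability at least $7/8$, the following holds at every depth $d$: the part of $x$ below the sibling at depth $d$ has original profit at most $R_d=8DR/2^d$. That part then also has at most $R_d$ nonzero points.

At each node of depth $d\ge1$, run DP-C on the classes below the node, with $t=\lceil R_d\rceil$ and profit bound $\lceil R_d/h\rceil$. Call the result the *inner list* of the node. By the last statement of Lemma 5, all inner lists at depth $d$ take time
$$\tilde O\big(|C|+2^dR_d(R_d/h+1)\big)=\tilde O(|C|+R^2/h).$$

Next compute *outer lists*, from the root down. The outer list of the root contains only the origin. For any other node, form all sums of a point in the outer list of its parent and a point in the inner list of its sibling. Keep the lightest sum in each unit interval of new profit, up to $R/h+\tilde O(1)$. At depth $d$, this takes $\tilde O(2^d(R/h)(R_d/h+1))=\tilde O(R^2/h)$ time.

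The outer list of the leaf of $i$ uses no class of that leaf. If the two events above hold and the calls to DP-C succeed, this list matches $x$ within $\tilde O(1)$, because each of the $D$ levels adds an error of $\tilde O(1)$. Add its $\tilde O(R/h)$ points to $T_i$, and repeat the construction $O(\ell)$ times.

Summing over the $\tilde O(h)$ slopes and over all scales gives the stated time and list sizes. □

The final algorithm (labeled DP-P) finds the light terms of many progressions without listing the others. A *progression* is a sequence of points $(a+jd,\ s+j\omega)$, $0\le j<m$. Its *step* is $d\ge1$, the numbers $s$ and $\omega$ are non-negative integers, and all its profits lie in $[0,M]$.

**Lemma 7.** *Given $N$ progressions with steps at most $D$ and an integer $t\ge1$, DP-P retains $\tilde O(tM)$ of their terms in expected time*
$$\tilde O\big(N+tM+M\min\{D,\sqrt N\}\big).$$
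*Every term is either retained or matched within $O(\ell)$ by retained terms of $t$ different progressions.*

**Proof.** For each power of two $\lambda\le D$, treat the progressions with step in $[\lambda,2\lambda)$ separately. If $\lambda>\sqrt N$, then $\min\{D,\sqrt N\}=\sqrt N$, and there are only $O(N+M\sqrt N)$ terms. List them and retain the $t$ lightest for each value of $\lfloor p\rfloor$. Now suppose that $\lambda\le\sqrt N$.

*Shared pieces.* Consider the dyadic subintervals of $[0,2M)$ of length at least 1. The *piece* of a progression in such an interval $I$ is the sequence of its terms with profit in $I$, provided that there are any. The *signature* of the piece consists of $I$, the number of terms, and the integer parts of the first and last profits. In two pieces with the same signature, the $j$-th profits differ by less than 1, by linear interpolation.

Build a directed acyclic graph from the top down, starting with the whole progressions in $[0,2M)$. Create one node for each signature that occurs, and choose one piece with that signature to represent it. Split the representative between the two halves of $I$. The nodes for the signatures of the one or two resulting pieces are the children. A node for a unit interval is a leaf and has one term.

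On each level, at most $2N$ signatures come from pieces that contain the first or last term of their progression. Every other piece begins and ends within $2\lambda$ of the ends of $I$, and it has at most $|I|/\lambda+1$ terms. If $|I|\ge\lambda$, this leaves $O(\lambda|I|)$ signatures per interval. If $|I|<\lambda$, each piece has one term, which leaves $O(|I|)$. Hence the graph has $\tilde O(N+M\lambda)$ nodes and is built in that time.

The $j$-th term of a node corresponds to a term of one of its children, and eventually to a leaf. Define its *label* as the left end of the interval of that leaf. The terms of an input progression take their labels from its top node. Each level changes a profit by less than 1, so a label is within $\Delta=\log_2(2M)+2$ of the true profit. A progression therefore has at most $2\Delta+1$ terms with any one label.

It now suffices to retain, for each label, the $t'=t(2\Delta+1)$ lightest terms, or all of them if there are fewer.

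*Reporting.* Suppose that each label has an integer threshold $\tau$. The next goal is to report the terms of a progression that are lighter than their thresholds. For a node $\pi$, put
$$g_\pi(\omega)=\max_j\big(\tau(\text{label of term }j\text{ of }\pi)-j\omega\big).$$
If $\pi$ has a left child $\pi'$ with $m'$ terms and a right child $\pi''$, then
$$g_\pi(\omega)=\max\{g_{\pi'}(\omega),\ g_{\pi''}(\omega)-m'\omega\}.$$
The first expression minus the second is increasing in $\omega$. Working from the leaves up, find by binary search the first integer $\omega\in[0,U]$, if any, at which the first expression attains the maximum, and store it at $\pi$. Any value $g_\pi(\omega)$ is then found by following a single path to a leaf. This preprocessing takes $\tilde O(N+M\lambda)$ time.

A piece with node $\pi$ and weights $s+j\omega$ has a term lighter than its threshold exactly when $g_\pi(\omega)>s$. Descend only into children that pass this test, replacing $s$ by $s+m'\omega$ in a right child. This reports all such terms of a progression in $\tilde O(1)$ time, plus $\tilde O(1)$ per reported term.

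*Sampling.* Let $S_0$ be the set of all progressions. Form $S_{k+1}$ by keeping each member of $S_k$ independently with probability $1/2$, until the set is empty. The expected number of sets is $O(\ell)$. Process them in reverse order.

Given the $t'$ lightest terms of $S_{k+1}$ for each label, let $\tau$ be the weight of the last of them, or $U+1$ if there are fewer than $t'$. Report all terms of $S_k\setminus S_{k+1}$ that are lighter than their thresholds. These determine the $t'$ lightest terms of $S_k$ for each label.

To bound the number of reports, fix $S_k$ and a label. Order the members of $S_k$ that have this label by their lightest term with this label. A progression that is preceded by $t'$ members of $S_{k+1}$ reports nothing for the label. The expected number of non-members before the $t'$-th member is at most $t'$, and each reports at most $2\Delta+1$ terms. Thus each round reports $\tilde O(tM)$ terms in expectation. □

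## 4. Fully polynomial-time approximation scheme

This section describes the FPTAS, labeled $F_S(\varepsilon)$. It has a preprocessing phase, one phase for each of three kinds of item types, and a final phase.

Let $M=\tilde O(1/\varepsilon)$ be a power of two, to be fixed in the proof of Theorem 1. Choose a power of two $\theta$, possibly less than 1, such that $M/4<z^h/\theta\le M/2$. Multiplicity $k$ of type $i$ is represented by the point with profit $p_i(k)=V_i(k)/\theta$ and weight $W_i(k)$. Then $z/\theta>M/4$, and every feasible solution has profit at most $M$.

Call $i$ a *Greedy* type if $p_i(b_i)<1$, or if $p_i(1)<1$ and $u_iw_i\ge s_iv_i$. For any other type, define

- $f_i$ as the least $k$ with $p_i(k)\ge1$;
- $q_i=\lceil\theta/v_i\rceil$, or $q_i=1$ if $v_i=0$.

The multiplicities $f_i,f_i+q_i,f_i+2q_i,\ldots$ that do not exceed $b_i$ form the *progression of type $i$*. Its step is $d_i=q_iv_i/\theta\ge1$, where $d_i=1$ is used if $v_i=0$. If $v_i<\theta$, then $d_i<2$. Otherwise $q_i=f_i=1$ and $d_i\le p_i(1)$. In both cases,
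$$d_i\le2p_i(f_i).\tag{2}$$

The *end* multiplicities of type $i$ are $0$, $b_i$, and the first and last members of its progression. The other members of the progression are *interior*. Every nonzero end or interior multiplicity has profit at least 1.

**Lemma 8.** *There is a feasible solution of profit at least $z/\theta-2$ in which every non-Greedy type has an end or interior multiplicity, and at most $\log_2((c+1)(z+1))=O(\ell)$ types have an interior multiplicity.*

**Proof.** Take an optimal solution, and consider a non-Greedy type whose multiplicity $k$ is neither end nor interior.

Suppose that $0<k<f_i$. Then $p_i(1)<1$, so $u_iw_i<s_iv_i$, and $W_i(k)/V_i(k)$ decreases with $k$. The point of $k$ therefore lies above the segment between the points of $0$ and $f_i$, and $p_i(f_i)<2$.

Suppose instead that $k>f_i$. Then $q_i>1$, so $d_i<2$. The point of $k$ lies on a segment between two end or interior points, of profit length less than 2.

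Lower all these points onto their segments and apply Lemma 1. Move the one remaining point, if any, to its lighter endpoint. The result is feasible, uses only end and interior multiplicities for non-Greedy types, and loses less than 2 in profit.

Among the most profitable feasible solutions of this form, take the lexicographically largest. Let $J$ be its set of types with interior multiplicity. For every $S\subseteq J$, the vector $\sum_{i\in S}(q_iw_i,q_iv_i)$ is an integer point of $[0,c]\times[0,z]$. If $2^{|J|}>(c+1)(z+1)$, two different subsets give the same vector. After removing their intersection, they are disjoint.

Add $q_i$ copies of each type in one subset, and remove $q_i$ copies of each type in the other. All changed multiplicities stay in their progressions, so no set-up changes. The value and the weight are also unchanged. One of the two directions of this exchange gives a lexicographically larger solution, which is a contradiction. □

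Define the thresholds
$$H=\max\Big\{1,\ \Big(\frac{M^2}{n+M}\Big)^{1/(1+2\beta)}\Big\},\qquad B=H^{1+\beta},$$
and note that $H\le B\le M$. Both may be rounded by constant factors. A non-Greedy type is *Large* if $p_i(f_i)\ge H$, and it is *Small* otherwise. If $H=1$, there are no Small types.

*The Greedy phase.* The lower hull of a Greedy type has at most two edges, and it passes through points of that type at profit gaps less than 1. Indeed, either its whole profit range is less than 1, or all its points lie on the hull. Sorting these edges by slope gives the lower hull of all selections from the Greedy types. This chain is increasing, and it also passes through selections at gaps less than 1.

For each integer $k\le M$, store the last of these selections whose profit is at most $k$. Every selection from the Greedy types with profit at most $M$ is matched within 2 by a stored one. This phase takes $\tilde O(n+M)$ time.

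*The Large phase.* Put $t=\lceil M/H\rceil$, and apply DP-P with this $t$ to the progressions of the Large types. For each Large type, form a class from its end points and its retained terms. Apply DP-C to these classes, with parameters $t$ and $M$.

*The Small phase.* Let $K$ be the least power of two with $K\ge M/B$. Let $R=\tilde O(B)$ be the least power of two with $R\ge rM/K$. Apply DP-A to the Small types, using the following cell routine.

For a nonempty cell $C$, run DP-E with bound $R$ on the end points of its types. This gives lists $T_i$, $i\in C$. Return the following points:

1. all sums of a point of $T_i$ and an end point of type $i$, for $i\in C$;
2. the terms retained by one call of DP-P with $t=1$, applied to the progressions obtained by adding a point $y\in T_i$ to the progression of type $i$, for all $i\in C$ and $y\in T_i$, truncated at profit $M$.

An empty cell returns the origin. Since $T_i$ excludes type $i$, every returned point is a valid selection. Algorithm 1 summarizes the scheme.

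---
**Algorithm 1** BSKP approximation scheme $F_S(\varepsilon)$

1. Compute $z^h$, scale the values, and classify the types as Greedy, Large or Small.
2. Compute one list for each kind of type, as described above.
3. Turn each list into an array whose $k$-th entry, $0\le k\le M$, is the least weight of a point with $\lfloor p\rfloor=k$.
4. Convolve the three arrays, recording the minimizing points.
5. **Return** the solution at the largest index whose weight is at most $c$, or the empty solution if there is none.

---

**Theorem 1.** *Let $\rho\in[1,2]$ be a convolution exponent, and let $\delta=(2-\rho)/(5-2\rho)$. For every BSKP instance and every $\varepsilon\in(0,1/2]$, the randomized algorithm $F_S(\varepsilon)$ returns a feasible solution in time*
$$\tilde O\big(n+(n+1/\varepsilon)^\delta/\varepsilon^{2-2\delta}\big).$$
*With probability at least $3/4$, the value of this solution is at least $(1-\varepsilon)z$.*

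**Proof.** Every stored point represents an actual choice of multiplicities, with its exact weight, and Step 5 checks the capacity. Hence the output is always feasible.

Fix the solution given by Lemma 8, and split it into its Greedy, Large and Small parts. The Greedy part is matched within 2, as shown above.

The Large part uses at most $t$ types, because each used type has profit at least $H$. Consider, one at a time, its $O(\ell)$ interior terms that DP-P did not retain. By Lemma 7, such a term is matched within $O(\ell)$ by retained terms of $t$ different types. The rest of the Large part occupies at most $t-1$ types, so one of these retained terms can replace it. Each replacement preserves feasibility and the number of used types.

The result is a selection from the classes given to DP-C, with profit at most $M$ and at most $t$ nonzero points. By Lemma 5, with high probability the list of the Large phase matches the Large part within $\tilde O(1)$.

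For the Small part, designate a type as exceptional if its multiplicity is interior. Designate it as special if it is exceptional or its profit exceeds $M/K$. There are $O(\ell)$ exceptional types and at most $K+O(\ell)$ special types, as Lemma 4 requires.

Let $C$ be a nonempty simple cell. Let $i$ be its special type, or any of its types if none is special. Then $x(C\setminus\{i\})$ is a selection of end points with profit at most $R$. By Lemma 6, with high probability $T_i$ covers it with spread $\tilde O(1)$. There are two cases.

- If $x_i$ is an end point, then $T_i+x_i$ is part of the returned list. It covers $x(C)$ with the same spread.
- If $x_i$ is interior, some $y\in T_i$ matches $x(C\setminus\{i\})$ within $\tilde O(1)$. The selection $y+x_i$ has weight at most $c$, so its profit is at most $M$. It is therefore a term given to DP-P, and a retained term matches it within $O(\ell)$.

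Thus the cell routine meets its specification. By Lemma 4, with high probability the list of the Small phase matches the Small part within $\tilde O(1)$.

The three matching points have total weight at most $c$. Steps 3–5 lose less than 3 in profit relative to their sum. Altogether, the output has profit at least $z/\theta-E$, where $E=\tilde O(1)$. This bound on $E$ depends on $M$ only through $\log M=O(\ell)$. Hence $M=\tilde O(1/\varepsilon)$ can be chosen large enough for Lemma 4 and such that $M\ge4E/\varepsilon$. Then
$$E\le\varepsilon M/4<\varepsilon z/\theta,$$
which proves the approximation guarantee.

It remains to bound the time. By Lemmas 5 and 7, the Large phase takes expected time
$$\tilde O\big(n+M\sqrt n+tM+t^\beta M^{2-\beta}\big)=\tilde O\big(n+M\sqrt n+M^2/H^\beta\big).$$

By (2), the progressions of Small types have steps at most $2H$. By Lemmas 6 and 7, a cell $C$ therefore takes expected time $\tilde O(|C|B+B^2+MH)$, and this also bounds the size of its list. Since $K=O(M/B)$, Lemma 4 bounds the expected time of the Small phase by
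$$\tilde O\Big((n+M)B+\frac{M^2H}B+\frac{M^2}{B^\beta}\Big).$$
The remaining work, including the recovery of the solution from the pointers of the stored lists, is within these bounds plus $\tilde O(n+M^{2-\beta})$. Moreover, $M^{2-\beta}\le M^2/H^\beta$.

If $H=1$, then $M^2\le n+M$ and there is no Small phase. The total is $\tilde O(n+M)$.

If $H>1$, then $n+M=M^2/H^{1+2\beta}$. Hence
$$(n+M)B=\frac{M^2H}B=\frac{M^2}{H^\beta},\qquad\frac{M^2}{B^\beta}\le\frac{M^2}{H^\beta},\qquad M\sqrt n\le\frac{M^2}{H^{1/2+\beta}}\le\frac{M^2}{H^\beta}.$$
Since $\delta=\beta/(1+2\beta)$, one has $M^2/H^\beta=(n+M)^\delta M^{2-2\delta}$, which is the claimed bound.

Finally, stop the algorithm and return the empty solution if it exceeds ten times the bound on its expected time. This makes the time bound worst-case and adds at most $1/10$ to the failure probability. □

Taking the best of $k$ independent runs lowers the failure probability to $4^{-k}$. For $\rho=2$, Theorem 1 gives $\tilde O(n+1/\varepsilon^2)$ time. For $\rho=1.834$, it gives $\delta=0.166/1.332>0.124$. This yields the bound stated in Section 1, which is $\tilde O((n+1/\varepsilon)^{1.876})$.

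## 5. Application to related knapsack problems

Theorem 1 applies directly to the Bounded Knapsack Problem with Setups of Süral et al. [19], in which all set-up values are zero. It also applies to knapsack problems with minimum lot sizes, in which a multiplicity must be zero or lie in $[l_i,b_i]$ with $l_i\ge1$. For these, take $s_i=(l_i-1)w_i$, $u_i=(l_i-1)v_i$ and the bound $b_i-l_i+1$. For BKP itself, the scheme of Chen et al. [8] is faster, and no improvement is claimed.

The Integer Knapsack Problem with Set-up Weights (IKPSW) [17] is the case in which $u_i=0$ and $b_i=\lfloor(c-s_i)/w_i\rfloor$. Here, counting a set-up twice only overestimates the weight, so DP-P alone gives a better bound.

**Theorem 2.** *Let $\rho\in[1,2]$ be a convolution exponent. A feasible solution of IKPSW with value at least $(1-\varepsilon)z$ can be found in expected time $\tilde O(n+\sqrt n/\varepsilon+1/\varepsilon^\rho)$.*

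**Proof.** A lexicographically largest optimal solution uses at most $m=\lceil\log_2((c+1)(z+1))\rceil$ types. This follows from the exchange in Lemma 8, applied to single copies of the used types. A multiplicity that drops to zero only saves a set-up weight, and feasibility implies the bounds $b_i$.

Scale the values as in Section 4. Rounding each multiplicity down to a multiple of $q_i$ loses less than 1 in profit per used type. Apply DP-P with $t=1$ to the progressions of multiplicities $q_i,2q_i,\ldots$ that do not exceed $b_i$. The rounded solution is then matched within $O(\ell^2)$ by a sum of at most $m$ retained terms.

Form an array from the retained terms and the origin, as in Step 3 of Algorithm 1. Compute its $m$-fold convolution in $\tilde O(M^\rho)$ time, and take the largest index of weight at most $c$. This loses less than $m$ more in profit. Combining terms of the same type preserves their value and does not increase their weight, so the result is feasible. A suitable $M=\tilde O(1/\varepsilon)$ completes the proof. □

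## 6. Conclusions

This paper lowers the time needed to approximate BSKP from $O(n/\varepsilon^2)$ to $\tilde O(n+(n+1/\varepsilon)^{0.124}/\varepsilon^{1.752})$. Every improvement in the convolution exponent improves this bound further. Unlike the scheme of [16], the new scheme is randomized, and its time has factors polynomial in the bit length of the input numbers.

The bound does not reach the $\tilde O(n+1/\varepsilon^\rho)$ time known for KP. For $n\le1/\varepsilon$, the gap between the exponents is $2\beta^2/(1+2\beta)$, which is about $0.04$ at present. It remains open whether this gap can be closed, whether the term $\sqrt n/\varepsilon$ from DP-P can be avoided, and whether the scheme can be made deterministic.

## References

[1] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

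[2] M.L. Brady, A fast discrete approximation algorithm for the Radon transform, SIAM Journal on Computing 27 (1) (1998) 107–119.

[3] K. Bringmann, A near-linear pseudopolynomial time algorithm for Subset Sum, in: Proceedings of SODA, 2017.

[4] K. Bringmann, N. Fischer, V. Nakos, Robustifying sparse matrix multiplication, arXiv:2607.01427, 2026.

[5] K. Bringmann, V. Nakos, A fine-grained perspective on approximating Subset Sum and Partition, in: Proceedings of SODA, 2021.

[6] T.M. Chan, Approximation schemes for 0-1 knapsack, in: Proceedings of SOSA, 2018.

[7] L. Chen, J. Lian, Y. Mao, G. Zhang, A nearly quadratic-time FPTAS for knapsack, in: Proceedings of STOC, 2024.

[8] L. Chen, J. Lian, Y. Mao, G. Zhang, From convolution to knapsack approximation, arXiv:2611.22809, 2026.

[9] K.L. Clarkson, P.W. Shor, Applications of random sampling in computational geometry, II, Discrete and Computational Geometry 4 (1989) 387–421.

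[10] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk, On problems equivalent to (min,+)-convolution, ACM Transactions on Algorithms 15 (1) (2019).

[11] F. Eisenbrand, G. Shmonin, Carathéodory bounds for integer cones, Operations Research Letters 34 (5) (2006) 564–568.

[12] H. Kellerer, R. Mansini, U. Pferschy, M.G. Speranza, An efficient fully polynomial approximation scheme for the Subset-Sum Problem, Journal of Computer and System Sciences 66 (2) (2003) 349–370.

[13] M. Künnemann, R. Paturi, S. Schneider, On the fine-grained complexity of one-dimensional dynamic programming, in: Proceedings of ICALP, 2017.

[14] E.L. Lawler, Fast approximation algorithms for knapsack problems, Mathematics of Operations Research 4 (4) (1979) 339–356.

[15] X. Mao, $(1-\varepsilon)$-approximation of knapsack in nearly quadratic time, in: Proceedings of STOC, 2024.

[16] L.A. McLay, S.H. Jacobson, Algorithms for the bounded set-up knapsack problem, Discrete Optimization 4 (2007) 206–212.

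[17] L.A. McLay, S.H. Jacobson, Integer knapsack problems with set-up weights, Computational Optimization and Applications 37 (2007) 35–47.

[18] M.H. Overmars, J. van Leeuwen, Maintenance of configurations in the plane, Journal of Computer and System Sciences 23 (2) (1981) 166–204.

[19] H. Süral, L.N. van Wassenhove, C.N. Potts, The bounded knapsack problem with setups, Technical Report 97/71/TM, INSEAD, 1997.

[20] H. Zhou, Bounded knapsack in truly subquadratic time, arXiv:2611.15792, version of December 25, 2026.
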